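# Bounded-step Taylor methods and the measurement cost of extreme $\mathcal B$-eigenvalues of Gaussian tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal A$ be a Gaussian symmetric tensor of fixed order $m\ge3$ and large dimension $n$. We study how close an algorithm can get to its extreme $\mathcal B$-eigenvalue when adaptive linear measurements of $\mathcal A$ are counted and arithmetic is free. Let $2\le k<m$, and let $\mathcal B$ be any positive definite tensor, scaled so that the feasible set has radius one. Every algorithm with $o(n^{k+1})$ measurements is matched, up to an additive error $\varepsilon\sqrt n$, by a method that evaluates only $O(\varepsilon^{-2}\log(1/\varepsilon))$ Taylor models of order $k$. For Z-eigenvalues, the optimal value at each order $k$ is determined by a variational formula. It equals $(\sqrt{\log k}+O(1))\sqrt n$, uniformly in $m$. Consequently, the exponent of $n$ in the cost of reaching a fixed fraction $\alpha\in(0,1)$ of the largest Z-eigenvalue is $m^{\alpha^2+o(1)}$ as $m\to\infty$.

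**Keywords** Symmetric tensors · Eigenvalues of tensors · Polynomial optimization · Taylor models · Query complexity

**Mathematics Subject Classification (2010)** 15A18 · 15A69 · 90C60

## 1 Introduction

Eigenvalues of symmetric tensors go back to Lim [15] and Qi [16]. They are the critical values of homogeneous polynomials on hypersurfaces, so the computation of an extreme eigenvalue is a problem of global optimization.

Let $\mathcal S$ be the space of real symmetric $m$th-order $n$-dimensional tensors, with the Frobenius inner product. Write $a_1\cdots a_m$ for the symmetrization of $a_1\otimes\cdots\otimes a_m$, so that $\mathcal Ax^m=\langle\mathcal A,x^m\rangle$. Let $\mathcal B$ be a symmetric positive definite tensor of even order $l$. Following Cui et al. [6], $\lambda$ is a $\mathcal B$-eigenvalue of $\mathcal A$ if
$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{l-1},\qquad \mathcal Bx^l=1$$
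for some $x\in\mathbb R^n$. The choices $\mathcal Bx^2=x^{\mathrm T}x$ and $\mathcal Bx^m=\sum_i x_i^m$ give Z-eigenvalues and H-eigenvalues. The largest $\mathcal B$-eigenvalue is the maximum of $\mathcal Ax^m$ on $\mathcal Bx^l=1$. The smallest is treated by changing the sign of $\mathcal A$.

Kolda and Mayo [13] computed Z-eigenpairs by a shifted power method, and Hao et al. [10] used trust regions. Cao et al. [3] developed a self-adaptive trust region method for general $\mathcal B$. In one of their examples it takes seven iterations in every tested dimension from $10$ to $500$. Their analysis concerns first- and second-order necessary conditions, which leaves two questions. Would many more iterations, or a better way of adapting them, bring the value closer to the extreme eigenvalue? How much would be gained from models of order higher than two?

For Gaussian tensors, the limit of the largest Z-eigenvalue is known [1, 5]. Subag [19] reached the value $2\sqrt{(m-1)/m}\,\sqrt n$ by orthogonal second-order steps, and El Alaoui et al. [7] gave a message passing algorithm on the cube. The closest results to ours are those of Huang and Sellke [11, 12], who proved that Subag's value is optimal among algorithms that are suitably Lipschitz in $\mathcal A$. That class includes standard iterations run for a dimension-free time. Query lower bounds are also known for matrices [17] and for a cubic tensor with a planted signal [22].

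We answer the two questions for Gaussian tensors by counting linear measurements of $\mathcal A$. No continuity of the algorithm and no bound on its arithmetic are assumed. Let $2\le k\le m-1$.

- For every $\mathcal B$, a bounded number of Taylor models of order $k$ is as good as any $o(n^{k+1})$ measurements, up to an arbitrarily small normalized additive error (Theorem 3.1). The number of models does not depend on $n$, $l$ or $\mathcal B$. Thus, between $n^2$ and $n^m$ measurements, the attainable value can improve only at integer powers of $n$.
- For Z-eigenvalues, we determine the optimal value at every order $k$ and give an explicit method that approaches it (Theorem 4.1).
- This value grows like $\sqrt{n\log k}$, whatever the order $m>k$ of the tensor (Theorem 4.2).

Section 2 describes the methods. Section 3 proves their optimality for general $\mathcal B$, and Section 4 computes the values for Z-eigenvalues. Section 5 contains the conclusions.

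## 2 Taylor methods for $\mathcal B$-eigenvalues

Fix $m\ge3$ and $2\le k\le m-1$. A *Gaussian tensor* is a standard Gaussian vector of $\mathcal S$. Multiplying $\mathcal B$ by a positive number only rescales the eigenvalues, so we always assume $\min_{\|x\|=1}\mathcal Bx^l=1$. The problem is
$$\max\ f(x)=f_{\mathcal A}(x)=n^{-1/2}\mathcal Ax^m\qquad\text{s.t.}\quad\mathcal Bx^l=1,\tag{1}$$
where $\mathcal A$ is Gaussian. Its feasible set lies in the unit ball. For both Z-eigenvalues and H-eigenvalues, the optimal value of (1) is of order one.

An *algorithm with $N$ measurements* knows $\mathcal B$ and observes $\langle\mathcal A,u_1\rangle,\dots,\langle\mathcal A,u_N\rangle$. Each $u_t\in\mathcal S$ may depend on the earlier answers and on independent randomness. The algorithm then outputs a feasible $x$. A product $\mathcal Ax^{m-1}$ costs $n$ measurements. An iteration of the method in [3] costs at most $n^2$, for any radius rule and any subproblem solver.

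The Taylor model of order $k$ at $v$ is
$$T_v(y)=n^{-1/2}\sum_{i=0}^k\binom mi\langle\mathcal A,v^{m-i}y^i\rangle .$$
Knowing $T_v$ is equivalent to knowing the projection of $\mathcal A$ onto
$$\mathcal T(v)=\operatorname{span}\{v^{m-k}a_1\cdots a_k:\ a_i\in\mathbb R^n\}.$$

A *$J$-step method of order $k$* is an algorithm that observes only the models at $J$ or fewer adaptively chosen points. It uses at most $Jn^k$ measurements. Define
$$W_{k,J}(\mathcal B)=\sup\ \mathbb E f(x),$$
where the supremum is over all such methods.

The passage from one model to the next is described by
$$X(v,d,y)=\sum_{i_2\le k<i_1+i_2\le m}\frac{m!}{i_1!\,i_2!\,(m-i_1-i_2)!}\,v^{m-i_1-i_2}d^{i_1}y^{i_2}.\tag{2}$$
Indeed, expansion gives
$$T_{v+d}(y)=T_v(d+y)+n^{-1/2}\langle\mathcal A,X(v,d,y)\rangle.\tag{3}$$
Every term in (2) has at least one factor $d$, and at least $k+1$ factors from $\{d,y\}$. Note also that $a_1\cdots a_m\perp\mathcal T(v)$ whenever $k+1$ of the factors are orthogonal to $v$.

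Let $d_1,\dots,d_s$ be mutually orthogonal, and put $v_0=0$, $v_j=d_1+\dots+d_j$ and $\mathcal T_j=\sum_{i\le j}\mathcal T(v_i)$. By the last observation, the projection of $v_s^m$ onto $\mathcal T_j$ is $\sum_{i\le k}\binom mi v_j^{m-i}(v_s-v_j)^i$. Hence, if $Q_j$ projects onto $\mathcal T_j\cap\mathcal T_{j-1}^\perp$, then
$$v_s^m=\sum_{j=1}^sQ_jv_s^m,\qquad Q_jv_s^m=X(v_{j-1},d_j,v_s-v_j).\tag{4}$$

For Z-eigenvalues we use the following method. It extends the second-order construction of Subag [19] to higher orders and long steps.

**Algorithm 2.1**

Step 1: Given $0=q_0\le q_1\le\dots\le q_{J+1}=1$, fix $v_1$ with $\|v_1\|^2=q_1$. Set $j:=1$.

Step 2: Observe $T_{v_j}$. Let $d_{j+1}$ maximize $T_{v_j}(y)$ subject to $y\perp v_1,\dots,v_j$ and $\|y\|^2=q_{j+1}-q_j$.

Step 3: Set $v_{j+1}=v_j+d_{j+1}$. If $j=J$, output $v_{J+1}$. Otherwise set $j:=j+1$ and return to Step 2.

Below, $C$ denotes constants that depend only on $m$, and $P_U$ is the orthogonal projection onto $U$. All maximizers, bases and couplings are chosen measurably. A *product* is a tensor $a_1\cdots a_m$ with all $\|a_i\|\le1$. We write $\|\mathcal A\|_*$ for the maximum of $n^{-1/2}|\langle\mathcal A,X\rangle|$ over products $X$. A vector $y$ is *$\theta$-orthogonal* to a set if $|\langle y,w\rangle|\le\theta$ for every $w$ in that set.

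## 3 Optimality of bounded-step methods

We begin with three lemmas.

**Lemma 3.1** *Let $Y$ be a standard Gaussian vector of a Euclidean space $\mathcal E$, and let $\iota:\mathcal S\to\mathcal E$ be a linear isometry. Let $M$ be the span of finitely many adaptively chosen measurement directions, and put $\mu=\iota^*P_MY$.*

(i) *Given the measurements, $P_{M^\perp}Y$ is standard Gaussian on $M^\perp$.*

(ii) *Let $0<\kappa<1$. With probability at least $1-4e^{-n}$, we have $\|\mu\|_*\le C$, and $|\langle\mu,X\rangle|\le C\sqrt{\kappa n}$ for every product $X$ with $\|P_M\iota X\|\le\kappa$.*

*Proof* Orthonormalize the directions as they are chosen. By induction, the answers are independent standard normal variables and (i) holds. It also follows that, for fixed $X$ and $\lambda$,
$$\mathbb E\exp\big(\lambda\langle\mu,X\rangle-\tfrac12\lambda^2\|P_M\iota X\|^2\big)=1.$$
Take $\lambda=\pm\sqrt n/\kappa$ and a $\kappa$-net of the unit ball with at most $(3/\kappa)^n$ points. With probability at least $1-2e^{-n}$, all products of net points satisfy
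$$n^{-1/2}|\langle\mu,X\rangle|\le\frac{\|P_M\iota X\|^2}{2\kappa}+\kappa\Big(1+m\log\frac3\kappa\Big).$$
Moving the factors of a product to the net changes $X$ by at most $m\kappa$, and the left side by at most $m\kappa\|\mu\|_*$. The choice $\kappa=1/(2m)$ gives $\|\mu\|_*\le C$. The given $\kappa$ then yields the second assertion. □

In particular, $\|\mathcal A\|_*\le C$ with probability at least $1-4e^{-n}$. By Gaussian concentration, $\mathbb E\|\mathcal A\|_*^2\le C$.

**Lemma 3.2** *Every $J$-step method of order $k$ satisfies $\mathbb P(f(x)\ge W_{k,J}(\mathcal B)+t)\le e^{-nt^2/2}$ for $t>0$.*

*Proof* We may assume that the method is deterministic. Orthonormalize its measurements and, after the last one, complete them to a basis of $\mathcal S$. Then
$$\mathcal A=\sum_i g_i\,e_i(g_1,\dots,g_{i-1}),$$
where $g$ is standard Gaussian. Suppose that the event in question has probability $\pi>0$.

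We use Talagrand's inequality in its triangular form [2, 21]. If a law has relative entropy $H$ with respect to the law of $g$, then it is the law of $\tau(g)$, where $\tau_i$ depends only on $g_1,\dots,g_i$ and $\mathbb E\|\tau(g)-g\|^2\le2H$. Apply this to the law of $g$ conditioned on the event, for which $H=\log(1/\pi)$.

Construct a new method that passes $\tau_i(g)$ to the old one in place of the answer $g_i$. Since $\tau$ is triangular, this is again a $J$-step method of order $k$. Its output has value at least $W_{k,J}(\mathcal B)+t$ for the tensor $\sum\tau_i(g)e_i$, while the true tensor is $\sum g_ie_i$ in the same basis. Its expected true value is therefore at least
$$W_{k,J}(\mathcal B)+t-\sqrt{2\log(1/\pi)/n}.$$
This cannot exceed $W_{k,J}(\mathcal B)$, which gives the bound on $\pi$. □

The next lemma limits what $o(n^{k+1})$ measurements can reveal. It is related to the covering estimates of Latała [14], and its rounding step is a form of Maurey's empirical method.

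**Lemma 3.3** *For $\theta,\gamma\in(0,1)$ there is $\delta>0$ with the following property for large $n$. Every subspace $U\subset\mathcal S$ with $\dim U\le\delta n^{k+1}$ admits a set $\mathcal N(U)$ of at most $e^{\gamma n}$ unit vectors such that*
$$\|P_UX\|\le2^{m+2}\theta$$
*for every product $X$ having at least $k+1$ factors that are $\theta$-orthogonal to $\mathcal N(U)$.*

*Proof* We first remove one factor. Fix $\varepsilon,\gamma'>0$, and let $U\subset\mathcal E\otimes\mathbb R^n$ for a Euclidean space $\mathcal E$. We construct a subspace $F\subset\mathbb R^n$ with $\dim F\le\gamma'n$, and at most $e^{\gamma'n}$ subspaces $U_c\subset\mathcal E$ with $\dim U_c\le K\dim U/n$, where $K=K(\varepsilon,\gamma')$. They will satisfy, for $\|z\|,\|a\|\le1$,
$$\|P_U(z\otimes a)\|\ge\varepsilon,\quad\|P_Fa\|\le\varepsilon/4\quad\Longrightarrow\quad\|P_{U_c}z\|\ge\varepsilon/2\ \text{ for some }c.\tag{5}$$

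Regard the elements of $U$ as linear maps $\mathbb R^n\to\mathcal E$, and take an orthonormal basis $\{u_i\}$ of $U$. The matrix $\sum u_i^*u_i$ has trace $\dim U$. Let $F$ be spanned by its eigenvectors with eigenvalue greater than $\dim U/(\gamma'n)$, and put $Q=P_{F^\perp}$.

Let $\Lambda$ consist of the vectors $c\in(L/\sqrt n)\mathbb Z^n$ with $\|c\|_1\le3\sqrt n$ and $\|c\|\le1+L$. Its size is at most $\binom{2n+s}{s}$ with $s=\lfloor3n/L\rfloor$. This is at most $e^{\gamma'n}$ for a large constant $L$.

For $c\in\Lambda$, the map $u\mapsto uQc$ from $U$ to $\mathcal E$ has squared Frobenius norm at most $(1+L)^2\dim U/(\gamma'n)$. Let $U_c$ be spanned by its left singular vectors with singular value greater than $\varepsilon/8$. Then $U_c$ has the required dimension, and $uQc$ is within $\varepsilon/8$ of $U_c$ for every unit $u\in U$.

Under the hypotheses of (5), there is a unit $u\in U$ such that $w=uQa$ satisfies $\langle z,w\rangle\ge3\varepsilon/4$. Round each coordinate of $a$, independently and without bias, to a neighboring multiple of $L/\sqrt n$. The result $c$ satisfies
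$$\|c-a\|\le L,\qquad\mathbb E\|c\|_1=\|a\|_1\le\sqrt n,\qquad\mathbb E\|uQc-w\|^2\le L^2/n.$$
By Markov's inequality, some $c\in\Lambda$ has $\|uQc-w\|\le2L/\sqrt n\le\varepsilon/8$. Thus $w$ is within $\varepsilon/4$ of $U_c$. Since $\|w\|\le1$, (5) follows.

Now let $U\subset\mathcal S$. The projection of a tensor product onto $U$ is unaffected by symmetrization or by the order of the factors. Apply the construction $k+1$ times, each time to all the subspaces just obtained, with $\varepsilon=2^{k+3}\theta,2^{k+2}\theta,\dots,8\theta$. For small $\delta$, the last subspaces have dimension less than one, so they are zero.

Let $\mathcal N(U)$ be the union of $1/2$-nets of the unit spheres of all the spaces $F$. Its size is at most $(k+1)e^{k\gamma'n}5^{\gamma'n}\le e^{\gamma n}$ for small $\gamma'$. A vector $a$ that is $\theta$-orthogonal to $\mathcal N(U)$ has $\|P_Fa\|\le2\theta$ for every $F$. If $\|P_UX\|\ge2^{k+3}\theta$, repeated use of (5) would give a nonzero projection onto a zero subspace. Since $k+3\le m+2$, the lemma follows. □

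**Theorem 3.1** *Let $2\le k\le m-1$ and $J\ge2$. There are $\delta>0$ and $n_0$, depending only on $m$ and $J$, such that the following hold for problem (1), for all $n\ge n_0$ and all normalized positive definite $\mathcal B$.*

(i) *Every algorithm with at most $\delta n^{k+1}$ measurements satisfies*
$$\mathbb P\Big(f(x)>W_{k,J}(\mathcal B)+C\sqrt{\tfrac{\log J}{J}}\Big)\le e^{-\delta n}.$$

(ii) *Some $J$-step method of order $k$ satisfies $\mathbb E|f(x)-W_{k,J}(\mathcal B)|\le4/\sqrt n$.*

*Proof* Write $W=W_{k,J}(\mathcal B)$. For (ii), take a method with $\mathbb Ef(x)\ge W-n^{-1/2}$. Lemma 3.2 gives $\mathbb E(f(x)-W)_+\le\sqrt{\pi/(2n)}$, and (ii) follows.

For (i), we build a family of $J$-step methods that simulate the algorithm. We show that one of them always reproduces its value, and that the family is small enough for Lemma 3.2 to apply to all its members.

By enlarging $C$, we may assume that $J$ is large. We may also assume that the algorithm is deterministic and makes exactly $N\le\delta n^{k+1}$ measurements. Put
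$$\eta=2/\sqrt J,\qquad\theta=\eta^7,\qquad\sigma=\eta^{10},\qquad\gamma=\eta^2\theta^2/40,$$
and take $\delta$ and $\mathcal N$ from Lemma 3.3 with parameters $4\theta$ and $\gamma$.

Let $Y=(\mathcal Y,\mathcal Y')$ be a pair of independent Gaussian tensors, and define
$$\iota X=(\sqrt{1-\eta^2}\,X,\ \eta X),\qquad\mathcal Z=\iota^*Y=\sqrt{1-\eta^2}\,\mathcal Y+\eta\mathcal Y'.$$
Run the algorithm on $\mathcal Y$, and call its output $x$. Let $U_t$ be the span of its first $t$ measurement directions.

*Part 1: scripts.* An observer follows the run. It keeps a subspace $V\subset\mathbb R^n$, a point $p\in V$ and a growing list of unit vectors. Initially $V=\{0\}$ and $p=p_0=0$. The set $\mathcal N(U_{t+1})$ is appended to the list as soon as the first $t$ answers are known. The observer obeys a *script*, which is a fixed sequence of instructions of three kinds.

- *Measure.* The algorithm makes its next measurement.
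- *Add $w$ with coefficient $c\in n^{-1}\mathbb Z$.* Here $w$ is named by its position in the list, or is the output $x$ if the algorithm has finished. Let $e$ be the unit vector along $P_{V^\perp}w$. If this is undefined, choose a unit $e\perp V$ by a fixed rule. Replace $V$ by $V+\mathbb Re$ and $p$ by $p+ce$.
- *End stage $j$.* Record $p_j=p$ and carry out the operations in Part 2.

We allow scripts with exactly $N$ measurements, at most $4\theta^{-2}+1$ additions and $s\le J$ stages. We require that $\sum c^2\le1$ and that even-numbered stages contain no measurement. The list will have at most $Ne^{\gamma n}+Jn$ entries. Hence there are at most $e^{\eta^2n/4}$ scripts for large $n$.

*Part 2: each script defines a method.* Fix a script. The increments $p_j-p_{j-1}$ are mutually orthogonal and have deterministic lengths. Replace the direction of each nonzero increment by the nearest point of a fixed $\sigma$-net of the sphere. Orthonormalize these points in order, and restore the lengths. This gives mutually orthogonal vectors $d_j$, with $d_j=0$ for a zero increment. Define $v_j,\mathcal T_j,Q_j$ as in (4).

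A unit vector in the span of the earlier net points is within $2\sigma\sqrt J$ of the span of the earlier increments. Each direction therefore changes by at most $8\sigma\sqrt J$, and
$$\|v_j-p_j\|\le8\sigma J\le\theta.\tag{6}$$

At the end of stage $j$, the observer measures $Q_j\mathcal Z$. Let $\mathcal F_j$ be the whole history at the end of that stage, including the auxiliary variables defined next. At the start of the stage, $Y$ has been measured on
$$M_j=(U_{t_{j-1}}\oplus0)+\iota\mathcal T_{j-1},$$
where $t_j$ counts the algorithm's measurements through stage $j$. With a new independent copy $Y_j$ of $Y$, put
$$\mu_j=\iota^*P_{M_j}Y,\qquad\mu_j'=\iota^*P_{M_j}Y_j,\qquad\mathcal Z_j=\mathcal Z-\mu_j+\mu_j'.$$
By Lemma 3.1(i), $\mathcal Z_j$ is a Gaussian tensor given $\mathcal F_{j-1}$.

We construct $R_j$ in the range of $Q_j$ such that
$$Q_j\mathcal Z_j+R_j\ \text{ is standard Gaussian on that range, given }\mathcal F_{j-1}\text{ and }v_j.\tag{7}$$
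For even $j$, the point $v_j$ is determined by $\mathcal F_{j-1}$, and we take $R_j=0$.

For odd $j$, condition on $\mathcal F_{j-1}$. Then $v_j$ takes at most $(3/\sigma)^n$ values. Put $\ell=\log(3e/\sigma)$. The values of probability less than $e^{-\ell n}$ have total probability at most $e^{-n}$, and for them we use any coupling that gives (7).

Given any other value, the law $\nu$ of $Q_j\mathcal Z_j$ has density at most $e^{\ell n}$ with respect to the standard Gaussian law $\nu_0$. Thus $\nu(S)\ge e^{-n}$ implies $\nu_0(S)\ge e^{-(\ell+1)n}$. By Gaussian isoperimetry, every closed set $S$ satisfies
$$\nu(S)\le\nu_0(S^{L\sqrt n})+e^{-n},\qquad L=\sqrt{2(\ell+1)}+\sqrt2,$$
where $S^r$ is the closed $r$-neighborhood of $S$. By Strassen's theorem [18], this inequality provides a coupling of $\nu$ and $\nu_0$ in which the distance exceeds $L\sqrt n$ with probability at most $e^{-n}$. Sampling from this coupling with new independent randomness gives (7), with
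$$\mathbb P(\|R_j\|>L\sqrt n)\le2e^{-n},\qquad L\le C\sqrt{\log J}.\tag{8}$$

After an odd stage, append to the list an orthonormal basis of right singular vectors of the contraction $y\mapsto R_jy$. If $y$ is $4\theta$-orthogonal to this basis, then
$$\|R_jy\|\le4\theta\|R_j\|.\tag{9}$$

Finally, with an independent Gaussian tensor $\mathcal G$, put
$$\mathcal A=\sum_{j=1}^s(Q_j\mathcal Z_j+R_j)+P_{\mathcal T_s^\perp}\mathcal G.\tag{10}$$
Then $(\mathcal A,x)$ has the law of a Gaussian tensor together with the output of a randomized $J$-step method of order $k$. Indeed, given a simulated history $\mathcal F_{j-1}$, this method samples $v_j$ from its conditional law. It observes the model at $v_j$, which gives $Q_j\mathcal A$. It then samples the rest of $\mathcal F_j$ conditionally on what it has. By (7) and Lemma 3.1(i), all successive conditional laws agree.

*Part 3: the correct script.* Use the same auxiliary randomness for all scripts. The state after an instruction depends only on the instructions up to that point. We can therefore select a script instruction by instruction, using the final output $x$.

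In every addition, let $c$ be $\langle x,e\rangle$ rounded toward zero to a multiple of $1/n$. Then $\sum c^2\le1$ and $\|p-P_Vx\|\le n^{-1/2}\le\theta/2$.

To *close* means to add listed vectors $w$ with $|\langle w,x-p\rangle|>\theta$, one at a time, until none remains. Each such addition has $|\langle x,e\rangle|\ge\theta/2$, so there are at most $4\theta^{-2}$ of them in total. This is the usual energy increment argument [9].

An odd stage $j$ proceeds as follows. If closing would leave $\|p-p_{j-1}\|<\eta$, then close, make the next measurement, and repeat. Otherwise postpone these additions and end the stage. The following even stage performs the postponed additions, closes with respect to the enlarged list, and ends. Once the algorithm has made its last measurement, the current odd stage ends, and a final even stage adds $x$.

Every pair of stages except the last moves $p$ by at least $\eta$. Hence $s\le2\eta^{-2}+2\le J$, and the script is allowed. By construction, $x-p_j$ is $\theta$-orthogonal to $\mathcal N(U_t)$ for $t\le t_j$, and to the singular vectors of $R_i$ for odd $i<j$. Also $\|x-p_s\|\le\theta$.

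Put $y_j=v_s-v_j$. By (6), the correct script has three properties:

(a) $d_j$ and $y_j$ are $4\theta$-orthogonal to $\mathcal N(U_{t_{j-1}})$, where $\mathcal N(U_0)=\emptyset$.

(b) For odd $j$, we have $\|d_j\|<\eta$, and (9) holds for $y=y_{j+1}$.

(c) $\|x-v_s\|\le2\theta$.

*Part 4: comparison of values.* Fix a script again. Outside an event of probability $CJe^{-n}$, the following bounds all hold:

- $\|R_j\|\le L\sqrt n$ for every $j$;
- the conclusion of Lemma 3.1(ii), with $\kappa=2^{m+4}\eta^6$, for every $\mu_j$ and $\mu'_j$;
- $\|\mathcal Y\|_*,\|\mathcal Y'\|_*,\|\mathcal A\|_*\le C$.

Suppose that these bounds hold and that the script is the correct one. By (4) and (10),
$$f_{\mathcal A}(v_s)-f_{\mathcal Z}(v_s)=n^{-1/2}\sum_{j=1}^s\langle\mu_j'-\mu_j+R_j,X_j\rangle,\qquad X_j=X(v_{j-1},d_j,y_j).\tag{11}$$

Let $X$ be one of the products in $X_j$, and write $U=U_{t_{j-1}}$. Then $X\perp\mathcal T_{j-1}$. By (a) and Lemma 3.3, $\|P_UX\|\le2^{m+4}\theta$. For $\xi=(u,0)+\iota H\in M_j$, with $u\in U$ and $H\in\mathcal T_{j-1}$, we have
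$$|\langle\iota X,\xi\rangle|\le\|P_UX\|\,\|u\|,\qquad\|\xi\|\ge\operatorname{dist}((u,0),\iota\mathcal S)=\eta\|u\|.$$
Thus $\|P_{M_j}\iota X\|\le\kappa$, and
$$n^{-1/2}|\langle\mu_j'-\mu_j,X_j\rangle|\le C\eta^3.\tag{12}$$

For odd $j$, write $y_j=d_{j+1}+y_{j+1}$. By (b), the terms containing $y_{j+1}$ contribute at most $C\theta\|R_j\|$ to $\langle R_j,X_j\rangle$. The other terms form $X(v_{j-1},d_j,d_{j+1})$. Since $k\ge2$, its norm is at most $C\eta(\|d_j\|^2+\|d_{j+1}\|^2)$. Hence
$$n^{-1/2}|\langle R_j,X_j\rangle|\le CL\big(\theta+\eta\|d_j\|^2+\eta\|d_{j+1}\|^2\big).\tag{13}$$

Insert (12) and (13) in (11), and use $J=4\eta^{-2}$ and $\sum\|d_j\|^2\le1$. Together with (c) and $\|\mathcal Z-\mathcal Y\|_*\le C\eta$, this gives
$$|f_{\mathcal A}(x)-f_{\mathcal Y}(x)|\le CL\eta.$$

Some script is always correct. Applying Lemma 3.2 to the method of each script, we obtain
$$\mathbb P\big(f_{\mathcal Y}(x)>W+CL\eta+\eta\big)\le e^{\eta^2n/4}\big(e^{-\eta^2n/2}+CJe^{-n}\big).$$
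By (8), this proves (i) after decreasing $\delta$. □

For $k=2$, the theorem applies to the trust region method of [3]. Whatever value it reaches in $\delta n$ iterations is reached, up to $C\sqrt{\log J/J}$, by a suitable method that evaluates $J$ Hessians.

## 4 Exact values for Z-eigenvalues

In this section the feasible set is the unit sphere. We use two results of Chen and Sen [5, Theorem 1 and Proposition 3].

First, let $P$ be a centered Gaussian process on a sphere $\|y\|^2=\rho>0$ of dimension $n-O(1)$. Suppose that its covariance is $\zeta(\langle y,y'\rangle)/n$, where $\zeta$ is a polynomial of degree at least two with nonnegative coefficients. Then
$$\lim_{n\to\infty}\mathbb E\max P=\min_\Gamma\frac12\Big[\zeta'(0)\Gamma(0)+\int_0^\rho\Big(\zeta''\Gamma+\frac1\Gamma\Big)\Big].\tag{14}$$
Here and below, $\Gamma$ ranges over positive, continuous, nonincreasing concave functions. In the notation of [5], $\Gamma(s)=L-\int_0^s\alpha$, up to rescaling. The constant term of $P$ has mean zero, and its linear term is an external field whose length concentrates.

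Second, the largest Z-eigenvalue divided by $\sqrt n$ converges in probability to
$$E_m^*=\frac{m+z}{\sqrt{m(1+z)}},\qquad\text{where }z>0\text{ solves }\ \frac1m=\frac{1+z}{z^2}\log(1+z)-\frac1z.$$
As $m\to\infty$, this equation gives $z/m=\log m+O(\log\log m)$. Hence
$$E_m^*=\sqrt{\log m}+o(1).\tag{15}$$

Let $b(s)=m(m-1)s^{m-2}$, and let $b_q$ be its Taylor polynomial of degree $k-2$ at $q$. For $0\le q\le q'\le q''\le1$, put
$$h(q,q')=\int_q^{q'}(b-b_q),$$
$$\Phi(q,q',q'')=\inf_\Gamma\frac12\Big[h(q,q')\Gamma(q')+\int_{q'}^{q''}\Big(b_{q'}\Gamma+\frac1\Gamma\Big)\Big].$$
The optimal value at order $k$ will be
$$E_{m,k}=\sup\Big\{\sum_{j=1}^J\Phi(q_{j-1},q_j,q_{j+1}):\ J\ge1,\ 0=q_0\le\dots\le q_{J+1}=1\Big\}.\tag{16}$$

Call $(v,d,\rho)$ *admissible* if $v\perp d$, $\rho\ge0$ and $\|v\|^2+\|d\|^2+\rho\le1$. For such a triple, put $q=\|v\|^2$ and $q'=q+\|d\|^2$, and abbreviate $\Phi=\Phi(q,q',q'+\rho)$. Let $O_{\mathcal A}(y)$ be the part of $T_v(d+y)$ of degree at least two in $y$. For an independent Gaussian tensor $\mathcal G$, let
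$$F_{\mathcal G}(y)=n^{-1/2}\langle\mathcal G,X(v,d,y)\rangle.$$

On $\{v,d\}^\perp$, terms of different multidegrees in $(v,d,y)$ are orthogonal tensors. The process $O_{\mathcal A}+F_{\mathcal G}$ therefore has covariance $\zeta(\langle y,y'\rangle)/n$, where
$$\zeta(s)=\zeta(0)+h(q,q')s+\sum_{i=2}^k\binom mi(q')^{m-i}s^i,\qquad\zeta''(s)=b_{q'}(q'+s).\tag{17}$$
By (14), its expected maximum on $\|y\|^2=\rho$ tends to $\Phi$.

We need a version of this statement that holds for all $v,d$ at once. For this we average over orthogonal vectors, a device of Subag [20] that is also used in [12]. With independent Gaussian tensors $\mathcal G_i$, define
$$Z_s=\mathbb E_{\mathcal G_1,\dots,\mathcal G_s}\max\ \frac1s\sum_{i=1}^s\big[O_{\mathcal A}(y_i)+F_{\mathcal G_i}(y_i)\big].$$
The maximum is over mutually orthogonal $y_i\perp v,d$ with $\|y_i\|^2=\rho$. In the next proof, the passage from small to large correlations follows Chatterjee [4] and Eldan [8].

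**Lemma 4.1** *For every fixed $s$, $\mathbb EZ_s\to\Phi$, uniformly over admissible triples. Moreover, $\Phi$ is $C$-Lipschitz in $(\|v\|,\|d\|,\sqrt\rho)$.*

*Proof* The expectation $\mathbb EZ_s$ depends only on these three numbers and is $C$-Lipschitz in them. So pointwise convergence suffices. The cases $\rho=0$ and $q'=0$ are trivial. Since $\mathbb EZ_s\le\mathbb EZ_1\to\Phi$, only a lower bound is needed. All vectors below lie in $\{v,d\}^\perp$.

Let $\Gamma$ be the minimizer in (14) for (17), and put $c=1/(2\Gamma(0))$. Fix $u$ with $\|u\|^2=r\le\rho$. On the points $u+w$, with $w\perp u$ and $\|w\|^2=\rho-r$, the covariance is $\zeta(r+\langle w,w'\rangle)/n$. Use the restriction of $\Gamma$ to $[r,\rho]$ in (14). Since $\zeta'(r)\Gamma(r)\le\zeta'(0)\Gamma(0)+\int_0^r\zeta''\Gamma$, we get
$$\lim_{n\to\infty}\mathbb E\max_w\,(O_{\mathcal A}+F_{\mathcal G})(u+w)\le\Phi-\frac12\int_0^r\frac1\Gamma\le\Phi-cr.\tag{18}$$

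For $0<t<1$ and $i\ge0$, put $\mathcal A_i=\sqrt t\,\mathcal A+\sqrt{1-t}\,\mathcal A_i'$, with independent Gaussian tensors $\mathcal A_i'$. Let $y_i$ maximize $P_i=O_{\mathcal A_i}+F_{\mathcal G_i}$ on $\|y\|^2=\rho$. Then $P_i(y_i)\to\Phi$ in probability.

We first show that $\langle y_0,y_1\rangle\to0$ in probability when $t$ is small. Choose $t$ so that, with probability tending to one, $\sqrt t\,|O_{\mathcal A}(u)|\le c\|u\|^2/2$ throughout the unit ball. Fix $0<\varepsilon<\sqrt\rho$ and put $\beta=c\varepsilon^2/10$.

For fixed $u$ and a set $I$ of $s_1$ indices, consider
$$\frac1{s_1}\sum_{i\in I}\big[P_i(u+w_i)-\sqrt t\,O_{\mathcal A}(u)\big],$$
where the $w_i\perp u$ are mutually orthogonal and $\|u+w_i\|^2=\rho$. The summands are uncorrelated, so the variance is at most $1/(s_1n)$. The maximum over the $w_i$ therefore exceeds its mean by $\beta/3$ with probability at most $e^{-s_1n\beta^2/18}$. Its mean is bounded by (18).

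Rotating and rescaling the $w_i$ shows that, when the tensors have bounded norms $\|\cdot\|_*$, this maximum is continuous on $\|u\|\ge\varepsilon$ with a modulus independent of $s_1$ and $n$. Take a net in $u$, and then take $s_1$ large. With probability tending to one,
$$\frac1{s_1}\sum_{i\in I}P_i(u+w_i)\le\Phi-\frac c2\|u\|^2+\beta\le\Phi-4\beta\tag{19}$$
for all such configurations with $\|u\|\ge\varepsilon$.

Suppose that $\mathbb P(|\langle y_0,y_1\rangle|>\varepsilon)$ does not tend to zero. Given $\mathcal A$, the $y_i$ are independent and identically distributed. By Jensen's inequality, there are a sign and a subsequence such that, for every fixed $S$, the event
$$\pm\langle y_0,y_i\rangle>\varepsilon\qquad(1\le i\le S)$$
has probability bounded away from zero.

For large $S$, Ramsey's theorem gives $s_1+s_2$ of these vectors whose pairwise inner products lie in an interval of length $1/s_2$. Let $u$ be the mean of $s_2$ of them, and let $I$ index the others. Then $\|u\|\ge\varepsilon$. The numbers $\|u\|^2$, $\langle u,y_i\rangle$ and $\langle y_i,y_{i'}\rangle$, for distinct $i,i'\in I$, agree up to $O(1/s_2)$. For large $s_2$, the vectors $y_i$ are thus arbitrarily close to a configuration $u+w_i$ covered by (19). There are boundedly many choices of $I$, so this contradicts $P_i(y_i)\to\Phi$.

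Now let $t$ vary. Expand the matrix $\mathbb E_{\mathcal G_0}[y_0y_0^{\mathrm T}]$, as a function of $\mathcal A_0$, in Hermite polynomials. This gives
$$\mathbb E\langle y_0,y_1\rangle^2=\sum_{i\ge0}\alpha_{i,n}t^i,\qquad\alpha_{i,n}\ge0,\qquad\sum_i\alpha_{i,n}\le1.$$
The sum tends to zero for one $t>0$. Hence every coefficient tends to zero, and so does the sum for every $t<1$.

Consequently $y_1,\dots,y_s$ can be made mutually orthogonal by changes that tend to zero in probability. Replacing $\mathcal A_i$ by $\mathcal A$ costs at most $C\sqrt{1-t}$ in expectation. Thus $\liminf\mathbb EZ_s\ge\Phi-C\sqrt{1-t}$, and we let $t\to1$. □

For a subspace $D\subset\mathbb R^n$, define
$$\Psi_D(v,d,\rho)=\mathbb E_{\mathcal G}\max_{y\perp D,\ \|y\|^2=\rho}\big[T_v(d+y)-T_v(d)+F_{\mathcal G}(y)\big].$$
It depends on $\mathcal A$ only through $T_v$, and it does not increase when $D$ grows. If $\|\mathcal A\|_*\le C$, it is $C$-Lipschitz in $(v,d,\sqrt\rho)$.

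**Lemma 4.2** *For $\beta\in(0,1)$ and an integer $r_0$, there is an integer $r$ such that the following hold with probability tending to one.*

(i) *$\Psi_D(v,d,\rho)\ge\Phi-C\beta$ for all admissible triples and all $D$ with $\dim D\le r_0$.*

(ii) *For all $v\perp d$ with $\|v+d\|\le1$, there is an $r$-dimensional $D$ such that $\Psi_D(v,d,\rho)\le\Phi+C\beta$ for all admissible $\rho$.*

*Proof* Write $O_{\mathcal A}(y)=n^{-1/2}\langle\mathcal A,H(y)\rangle$. For the vectors in the definition of $Z_s$, the tensors $H(y_i)$ are mutually orthogonal and have norm at most one. Hence $Z_s$ is $(sn)^{-1/2}$-Lipschitz in $\mathcal A$.

The admissible triples have a $\beta$-net, in the coordinates $(v,d,\sqrt\rho)$, with at most $(3/\beta)^{2n+1}$ points. Choose a large constant $s\ge(r_0+3)/\beta^2$. By Lemma 4.1 and Gaussian concentration, $|Z_s-\Phi|\le\beta$ on the whole net with probability tending to one.

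Fix a net point. Let $D_1$ be spanned by $v$, $d$ and $\nabla T_v(d)$. On $D_1^\perp$ we have $T_v(d+y)-T_v(d)=O_{\mathcal A}(y)$.

For (i), mutually orthogonal $y_i$ satisfy $\sum_i\|P_{D+D_1}y_i\|^2\le r_0+3$. Move each $y_i$ to a nearest vector of the same length in $(D+D_1)^\perp$. The Cauchy–Schwarz inequality gives
$$Z_s\le\Psi_{D+D_1}+C\sqrt{(r_0+3)/s}\le\Psi_D+C\beta.$$

For (ii), choose $y_i$ successively to maximize $O_{\mathcal A}+F_{\mathcal G_i}$ on the sphere in $D_i^\perp$, where $D_i=D_1+\operatorname{span}(y_1,\dots,y_{i-1})$. Since $D_i$ is independent of $\mathcal G_i$,
$$Z_s\ge\frac1s\sum_{i=1}^s\mathbb E_{\mathcal G_1,\dots,\mathcal G_{i-1}}\Psi_{D_i}.$$
So some subspace of dimension at most $s+2$ has $\Psi_D\le\Phi+\beta$.

Both conclusions extend from the net by Lipschitz continuity. To make one subspace work for all $\rho$ in (ii), take the sum of the subspaces obtained for $\sqrt\rho\in\beta\mathbb Z$. □

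**Theorem 4.1** *Let $2\le k\le m-1$ and $\varepsilon>0$, and consider problem (1) on the unit sphere.*

(i) *There are $J$ and $q_1,\dots,q_J$, independent of $n$, for which Algorithm 2.1 reaches $f(x)\ge E_{m,k}-\varepsilon$ with probability tending to one.*

(ii) *There is $\delta>0$ such that, for large $n$, every algorithm with at most $\delta n^{k+1}$ measurements satisfies $\mathbb P(f(x)>E_{m,k}+\varepsilon)\le e^{-\delta n}$.*

*Proof* For $v_j=d_1+\dots+d_j$ and $d_{J+2}=0$, we have
$$f(v_{J+1})=\sum_{j=1}^{J+1}\big[T_{v_j}(d_{j+1})-T_{v_{j-1}}(d_j)\big].\tag{20}$$

We first estimate one term. Suppose that the measurements made so far determine subspaces $V'\subset V$ and an admissible triple with $v\in V'$ and $d\in V\cap V'^\perp$. Suppose also that their span contains $\mathcal T(v)$ and lies in $\sum_{z\in V'}\mathcal T(z)$. For $y\perp V$ with $\|y\|^2=\rho$, the tensor $X(v,d,y)$ is orthogonal to that span and has norm at most one. By (3), Lemma 3.1(i) and Gaussian concentration,
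$$\Big|\max_{y\perp V,\ \|y\|^2=\rho}\big[T_{v+d}(y)-T_v(d)\big]-\Psi_V(v,d,\rho)\Big|\le\beta\tag{21}$$
except with probability $2e^{-\beta^2n/2}$.

For (i), apply (21) to Algorithm 2.1 with $V'=\operatorname{span}(v_1,\dots,v_{j-1})$ and $V=\operatorname{span}(v_1,\dots,v_j)$. By (20) and Lemma 4.2(i), with probability tending to one its value is at least
$$\sum_{j=1}^J\Phi(q_{j-1},q_j,q_{j+1})-C(J+1)\beta.$$
Choose the $q_j$ nearly optimal in (16), and then take $\beta$ small.

For (ii), Theorem 3.1 reduces the claim to $\limsup_n W_{k,J}\le E_{m,k}$ for each fixed $J$. Take a deterministic method with evaluation points $z_1,\dots,z_J$ and output $z_{J+1}=x$. Let $D(v,d)$ be an $r$-dimensional subspace minimizing $\max_\rho(\Psi_D-\Phi)$, with $r$ as in Lemma 4.2. It is determined by $v$, $d$ and $T_v$.

We use additions as in the proof of Theorem 3.1, again with the rounded coordinates of $x$ as coefficients. Stage $j$, for $1\le j\le J+1$, first adds $z_j$. It then proceeds in rounds, each of which adds a basis of $D(p_{j-1},p-p_{j-1})$. The stage ends after the first round that moves $p$ by less than $\beta$. Record $V_j=V$ and $p_j=p$, and measure $\mathcal A$ on $\sum_{z\in V_j}\mathcal T(z)$.

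There are at most $\beta^{-2}+J+1$ rounds in total. A script now consists of the numbers of rounds and the coefficients, so there are only polynomially many scripts. For each fixed script, (21) applies to
$$V'=V_{j-1},\quad V=V_j,\quad v=p_{j-1},\quad d=p_j-p_{j-1},\quad\rho=\|p_{j+1}-p_j\|^2.$$
With probability tending to one, it therefore holds for all scripts at once.

For the correct script, $V_j$ contains $D(p_{j-1},d')$ for some $d'$ with $\|d'-d\|<\beta$ and $\|d'\|\le\|d\|$. Lemma 4.2(ii) and Lipschitz continuity give $\Psi_{V_j}\le\Phi+C\beta$. Moreover, $p_{j+1}-p_j\perp V_j$ and $\|x-p_{J+1}\|\le n^{-1/2}$. With $q_j=\|p_j\|^2$, (20) gives
$$f(x)\le\sum_{j=1}^J\Phi(q_{j-1},q_j,q_{j+1})+C(J+1)\beta\le E_{m,k}+C(J+1)\beta.$$
In the last inequality we appended the point $1$ to the sequence and used $\Phi\ge0$.

The exceptional probability tends to zero uniformly over methods. Since $\mathbb E\|\mathcal A\|_*^2\le C$, we may take expectations. Letting $n\to\infty$ and then $\beta\to0$ completes the proof. □

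Put $E_{m,m}=E_m^*$. It follows that, whenever $3\le k\le m$ and $E_{m,k-1}<E<E_{m,k}$, reaching $\mathcal Ax^m\ge E\sqrt n$ with high probability takes $\Theta(n^k)$ measurements. It remains to estimate these levels.

**Theorem 4.2** *For $m\ge3$, we have $E_{m,2}=2\sqrt{(m-1)/m}$. There is an absolute constant $C_0$ such that*
$$\big|E_{m,k}-\sqrt{\log k}\big|\le C_0\qquad\text{for all }2\le k\le m-1.$$

*Proof* Write $h_j=h(q_{j-1},q_j)$. Terms of (16) with $q_j=0$ vanish and may be omitted.

For $k=2$, the polynomial $b_q$ is the constant $b(q)$. The arithmetic–geometric mean inequality and the choice $\Gamma=b(q_j)^{-1/2}$ give
$$0\le\Phi(q_{j-1},q_j,q_{j+1})-(q_{j+1}-q_j)\sqrt{b(q_j)}\le\frac{h_j}{2\sqrt{b(q_j)}}\le\int_{q_{j-1}}^{q_j}\Big(\sqrt b-\sqrt{b(q_{j-1})}\Big).$$
Summing, and refining the partition for the lower bound, we get $E_{m,2}=\int_0^1\sqrt b=2\sqrt{(m-1)/m}$.

For the general upper bound we may assume $m\ge20$, because $E_{m,k}\le E_m^*$ by Theorem 4.1(i). Put $u(s)=m(1-s)$ and $u_j=u(q_j)$. Then $b(s)\le m^2e^{-0.9u(s)}$.

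For the indices with $u_j>20k$, take the constant function $\Gamma_j=e^{u_j/2}/m$. For $s\in[q_j,1]$, an exponential Markov bound gives
$$b_{q_j}(s)\le m^2\,\mathbb P\big(\mathrm{Bin}(m-2,1-q_j)\le k-2\big)\le m^2e^{3k-0.85u_j}\le m^2e^{-0.7u_j}.$$
Over these indices, the sums of $h_j\Gamma_j$, $\int b_{q_j}\Gamma_j$ and $\int1/\Gamma_j$ are therefore at most
$$\int_0^\infty e^{-0.4u}\,du,\qquad\int_0^\infty e^{-0.2u}\,du,\qquad\int_0^\infty e^{-0.5u}\,du,$$
respectively. Their total contribution to (16) is less than $5$.

For all other indices, use the single function $\Gamma(s)=(\lambda^{-1}+\lambda u(s))/m$, where $\lambda=\sqrt{\log k}$. Since it is decreasing,
$$h_j\Gamma(q_j)\le\int_{q_{j-1}}^{q_j}(b-b_{q_{j-1}})\Gamma.$$
The contribution of these indices is thus at most
$$\frac12\Big[\int_0^1b\Gamma+\int_0^{20k}\frac{du}{\lambda^{-1}+\lambda u}\Big]=\frac12\Big[\lambda+\frac{1+\log(1+20k\lambda^2)}\lambda\Big]=\sqrt{\log k}+O(1).$$

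For the lower bound we may assume $k\ge9$. Take $J=1$ and $q_1=q=1-k/(2m)$. Rescaling $[q,1]$ to $[0,1]$ and integrating by parts gives
$$\Phi(0,q,1)=\inf_\Gamma\frac12\Big[\sum_{i=1}^k\pi_iI_i(\Gamma)+\int_0^1\frac1\Gamma\Big],$$
where
$$\pi_i=\binom mi(1-q)^iq^{m-i},\qquad I_i(\Gamma)=i\,\Gamma(1)+\int_0^1is^{i-1}(-\Gamma'(s))\,ds.$$
Since $-\Gamma'$ is nonnegative and nondecreasing, $I_i(\Gamma)$ is positive and increases with $i$. The weights $\pi_i$ are binomial probabilities with mean $k/2$. By Chebyshev's inequality, those with $k/4\le i\le k$ sum to at least $1-8/k$. Comparing with (14) for $\zeta(s)=s^{\lceil k/4\rceil}$ and using (15), we obtain
$$E_{m,k}\ge\sqrt{1-8/k}\;E^*_{\lceil k/4\rceil}\ge\sqrt{\log k}-O(1).\qquad\square$$

**Corollary 4.1** *Fix $0<\alpha<1$. Let $e_m(\alpha)$ be the infimum of the exponents $e$ for which $n^e$ measurements of a Gaussian tensor suffice to find a unit $x$ with $\mathcal Ax^m$ at least $\alpha$ times the largest Z-eigenvalue, with probability tending to one as $n\to\infty$. Then $e_m(\alpha)=m^{\alpha^2+o(1)}$ as $m\to\infty$.*

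*Proof* Let $2\le k<m$. By Theorems 4.1 and 4.2, we have $e_m(\alpha)\le k$ if $\sqrt{\log k}>\alpha E_m^*+C_0$, and $e_m(\alpha)\ge k+1$ if $\sqrt{\log k}<\alpha E_m^*-C_0$. By (15), both thresholds have the form $k=m^{\alpha^2}e^{O(\sqrt{\log m})}$, which lies between $2$ and $m-1$ for large $m$. □

## 5 Conclusions

For Gaussian tensors, every positive definite $\mathcal B$ and every order $2\le k<m$, a bounded number of Taylor models matches all algorithms with $o(n^{k+1})$ measurements, up to a small normalized additive error. For Z-eigenvalues, (16) gives the resulting value at each order. At order two it agrees with the threshold for Lipschitz algorithms in [11, 12]. At higher orders it grows like $\sqrt{\log k}$, while the extreme value grows like $\sqrt{\log m}$.

These results count measurements only. The methods of Theorem 3.1 and the subproblems of Algorithm 2.1 with $k\ge3$ are not claimed to be computationally efficient. The proof uses $k\ge2$ in (13), so it does not cover first-order models. For general $\mathcal B$, including H-eigenvalues, we have not obtained an explicit formula comparable to (16).
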